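\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\allowdisplaybreaks

\begin{document}

\title{Square-Root Regret in Linear Time for Bandit Online Optimization in Unconstrained Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization over $\R^n$ when the learner observes only the cost of her chosen action. For Lipschitz costs with Lipschitz gradients and uniformly bounded minimizers, Tatarenko and Kamgarpour gave a parameter-free algorithm with regret $O(n^{2/3}T^{2/3})$ after $T$ rounds, using $O(n)$ operations per round. The best known rate for long horizons, $\tilde O(n^{3/2}T^{1/2})$, was obtained on compact sets by a Newton method that solves convex programs in every round. We show that this rate can be reached at the cost of a gradient step. Our algorithm performs $O(n)$ arithmetic operations in every round, takes no input other than $n$, and has expected regret $\tilde O(n^{3/2}T^{1/2})$ on $\R^n$. It requires neither smoothness nor bounded minimizers. The same algorithm also guarantees $\tilde O(n^{1/2}T^{3/4})$, and $\tilde O(n^{2/3}T^{2/3})$ if the costs are smooth. The main idea is to explore along the $n$ cyclic shifts of a single Gaussian vector, so that a dense covariance matrix can be sampled from and updated by fast Fourier transforms.
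\end{abstract}

\section{Introduction}\label{sec:intro}

In bandit online optimization a learner faces a sequence of unknown convex costs and sees one value of each, at the action she plays. Her performance is measured by regret, the excess of her total cost over that of a fixed action. Algorithms for this problem differ in how their regret grows with the horizon $T$ and the dimension $n$, in what they must know in advance, and in how much they compute per round. So far, the best regret has required expensive rounds.

The inexpensive algorithms descend along a one-point estimate of the gradient. On compact sets this approach gives regret of order $T^{3/4}$ \cite{FKM} (see \cite{HZ} for a recent sharper analysis), and of order $T^{2/3}$ for smooth costs \cite{ST}. An analysis that uses only the bias and variance of the estimates cannot do better \cite{Hu}. Algorithms with regret of order $\sqrt T$ also learn the shape of their exploration distribution \cite{HL,BLE,LG,FHLM}. For time-varying costs the best bound is $\tilde O(n^{3/2}\sqrt T)$, due to Bakhtiari, Jamieson, Lattimore and Ratliff \cite{BJLR}.\footnote{$\tilde O$ hides powers of $\log(2nT)$.} For noisy evaluations there is a lower bound of order $n^{4/3}\sqrt T$ \cite{RH}. In round $t$, the method of \cite{BJLR} solves two convex programs over an intersection of up to $t$ ellipsoids. Even without these programs, drawing one Gaussian vector with a dense covariance matrix takes order $n^2$ operations, as does a rank-one update of that matrix. One can spread this work by holding each action for $n$ rounds, but that multiplies the regret bound by $\sqrt n$.

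Less is known in unconstrained action spaces. Tatarenko and Kamgarpour \cite[Theorem 1]{TK} obtain $O(n^{2/3}T^{2/3})$ with a parameter-free Gaussian gradient method that uses $O(n)$ operations per round. They assume Lipschitz costs whose gradients are Lipschitz and point outward outside a fixed ball. Van der Hoeven, Cutkosky and Luo \cite{HCL} adapt to the norm of the comparator, with rates $\tilde O(n^{1/2}T^{3/4})$ for Lipschitz costs and $\tilde O(n^{2/3}T^{2/3})$ for smooth costs. Their learner knows the regularity constants and the cost of the origin.

We improve the theorem of \cite{TK} to regret $\tilde O(n^{3/2}\sqrt T)$ while keeping both its $O(n)$ operations per round and its independence of problem parameters. We also remove both conditions on the gradients. For short horizons the rates of gradient methods are smaller than $n^{3/2}\sqrt T$. Our algorithm matches those rates too, up to logarithms, without being told whether the costs are smooth. Compared with \cite{BJLR}, the exponents in the regret are the same, and the gains are the linear running time, the unbounded action space and the absence of tuning. To our knowledge, no earlier algorithm attains this rate with $O(n)$ operations per round, even on a Euclidean ball with all parameters known. Like \cite{TK}, and unlike \cite{BJLR}, we treat expected regret for Lipschitz costs that are fixed in advance.

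Our approach is to give up independence between exploration directions. In a block of $n$ rounds we use the columns of one Gaussian circulant matrix. Each column is a standard Gaussian vector, so the estimates of gradients and Hessians remain unbiased. The matrix has norm $\tilde O(\sqrt n)$, so the estimates obey the norm bounds that $n$ independent samples would give. Multiplying it by a dense matrix takes only $O(n^2\log n)$ operations. We combine this with a Newton step that needs no projection, inverse or matrix square root, and with a restart test on a single scalar. Since rounds within a block are dependent, we control the errors block by block, through a matrix martingale inequality in a changing norm.

Several ingredients come from earlier work. The Gaussian Newton method is from \cite{LG,FHLM,BJLR}, and Part 2 of our Lemma~\ref{lem:smooth} is a version, for clipped costs, of the regret switching lemma of \cite{BJLR}. Restarting after negative regret goes back to \cite{HL,BLE}. Paying for a larger search radius out of past gains follows the betting view of parameter-free learning \cite{CO}, and clipping together with a growing artificial constraint is from \cite{Cut}. Structured random matrices have been used for dimension reduction \cite{HV} and gradient estimation \cite{Cho}. Multiplicative updates of a covariance factor are common in evolution strategies \cite{BS}.

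Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} presents the algorithm and its regret bounds. Section~\ref{sec:constr} adapts it to compact action sets, and Section~\ref{sec:concl} concludes. The appendices contain the martingale inequality and the proofs of the preparatory lemmas.

\section{Online Optimization Problem}\label{sec:problem}
\subsection{Problem formulation}

A sequence of convex functions $c_t:\R^n\to\R$ is fixed before play begins. In round $t$ the learner chooses $\xb_t\in\R^n$, possibly at random, and observes only $c_t(\xb_t)$.

\begin{defin}
The regret after $T$ rounds with respect to $\bx\in\R^n$ is
\[R_{\bx}(T)=\sum_{t=1}^T\big(c_t(\xb_t)-c_t(\bx)\big).\]
\end{defin}

We write $(\cdot,\cdot)$ for the inner product, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line. Running time is counted in real arithmetic, with unit cost for an elementary function or a scalar Gaussian sample.

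\begin{assumption}\label{as:lip}
There is $l\ge1$ such that every $c_t$ is $l$-Lipschitz and $|c_t(0)|\le l$.
\end{assumption}

The next assumption is used only for the bounds that matter at short horizons.

\begin{assumption}\label{as:hold}
There are $L\ge1$ and $\nu\in[0,1]$ such that $\|u-u'\|\le L\|\bx-\bx'\|^\nu$ whenever $u,u'$ are subgradients of the same $c_t$ at distinct points $\bx,\bx'$.
\end{assumption}

\begin{rem}
Assumption~\ref{as:lip} implies Assumption~\ref{as:hold} with $\nu=0$ and $L=2l$. The case $\nu=1$ is that of Lipschitz gradients. The algorithm is given none of $l$, $L$, $\nu$, $\|\bx\|$ or $T$.
\end{rem}

Let us compare these conditions with those of \cite{TK}. That work assumes bounded gradients, Assumption~\ref{as:hold} with $\nu=1$, and $(\bx,\nabla c_t(\bx))>0$ outside a fixed ball. We keep only the first condition, so our costs may be nondifferentiable and unbounded below. A uniform bound on $|c_t(0)|$ is not listed in \cite{TK}, but it is used in the moment estimates of Lemma 3 there. Some such bound is necessary, because large random constants added to the costs would mask the feedback without changing the regret.

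\section{Proposed Online Optimization Algorithm}\label{sec:alg}
\subsection{One-point estimates of the gradients and Hessians}\label{sec:est}

We first describe a \emph{basic procedure}, which takes $O(n\log 2n)$ operations per round on average. A simple schedule then reduces this to $O(n)$ in every round.

A \emph{block} consists of $n$ rounds. The procedure runs in \emph{stages} of $N=2,4,8,\ldots$ blocks and starts afresh in each stage. In a stage of $S=nN$ rounds, put
\[
\Lambda=100\ln S,\quad \alpha=\frac1{\Lambda^2\sqrt N},\quad \beta=\frac\alpha\Lambda,\quad
\sigma_{\min}=\frac1{n\Lambda^3},\quad \sigma_{\max}=\frac1{\sqrt n\Lambda}.
\]
A stage is divided into \emph{epochs}. Each epoch has a search radius $D$, a guess $G$ of the scale of the costs, and an exploration level $r$. At the start of a stage, $D=G=1$ and $r=\sigma_{\max}$. An epoch sets
\[
M=GD,\qquad \sigma=\max\{\sigma_{\min},\,rD^{-1/3}\},
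\]
and starts from $\bmu_1=p_1=0\in\R^n$, $A_1=DI$, $q_1=1$ and $\tau_1=0$.

In block $k$ of the epoch, draw $Z_k\sim\mathcal N(0,I)$. Let $\Gamma_k$ be the circulant matrix whose columns $Z_{k,1},\ldots,Z_{k,n}$ are the cyclic shifts of $Z_k$. Denote the costs in this block by $c_{k,1},\ldots,c_{k,n}$. For $i=1,\ldots,n$, play $\xb_{k,i}$ and record $y_{k,i}$, where
\[
\xb_{k,i}=\bmu_k+\sigma A_kZ_{k,i},\qquad y_{k,i}=\psi\big(c_{k,i}(\xb_{k,i})/M\big),
\]
and $\psi$ is the projection onto $[-1,1]$. After the whole block has been played, form the estimates
\[
\hat g_k=\frac1n\sum_{i=1}^n y_{k,i}Z_{k,i},\qquad
\hat H_k=\frac1n\sum_{i=1}^n y_{k,i}\big(Z_{k,i}Z_{k,i}^\top-I\big).
\]
With $B_k=I-\frac\beta2\hat H_k$ and $d_k=\alpha B_k\hat g_k$, update
\begin{equation}\label{eq:alg}
\begin{aligned}
A_{k+1}&=A_kB_k, & \bmu_{k+1}&=\bmu_k-A_{k+1}d_k,\\
p_{k+1}&=B_kp_k-d_k, & q_{k+1}&=q_k-2(B_kp_k,d_k)+\|d_k\|^2,\\
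\tau_{k+1}&=\tau_k+\alpha\sigma\tr\hat H_k.
\end{aligned}
\end{equation}
Then apply the following tests in order. The first one that holds ends the epoch and changes the parameters as indicated. The end of the stage also ends the epoch.
\begin{enumerate}
\item[(a)] If $\max_i|c_{k,i}(\xb_{k,i})|\ge M$, or $\|\bmu_{k+1}\|>2D$, or $\|A_{k+1}\|_F>2\sqrt nD$, double $G$ and set $D=1$.
\item[(b)] If $\tau_{k+1}>1/\Lambda$, halve $r$ and set $D=1$.
\item[(c)] If $q_{k+1}\ge2$, replace $D$ by $\min\{2D,\sqrt S\}$.
\end{enumerate}
Test (a) detects an underestimated scale, and test (b) detects that exploration is too costly. Test (c) will certify a gain that pays for an epoch with a larger radius.

The \emph{full algorithm} plays the origin for $n^2$ rounds, during which it prepares its first block. It then alternates between two copies of the basic procedure in slots of $nm$ rounds, where $m=\lceil\log_2 2n\rceil$. In its own slot, a copy plays one block, holds each action for $m$ rounds, and takes the average of the $m$ observed costs as feedback. During the other copy's slot it performs its update and computes its next $n$ actions, spreading this work evenly over the rounds.

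We now record the properties of one epoch. Let $\E_k$ and $\Pr_k$ denote conditioning on the history before $Z_k$ is drawn. Define $g_k=\E_k\hat g_k$, $H_k=\E_k\hat H_k$, and
\[
\pi_k=S^{-10}+\Pr\nolimits_k\Big\{\max_i|c_{k,i}(\xb_{k,i})|\ge M\Big\},\qquad
\rho_k(\bx)=\sum_{i=1}^n\big(\E_kc_{k,i}(\xb_{k,i})-c_{k,i}(\bx)\big).
\]
Thus $\rho_k(\bx)$ is the conditional expected regret of the block. The next three lemmas are proved in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:circ}
Let $\Omega_k$ be the event that $\|\Gamma_k\|^2\le n\Lambda$ and $\big|\|Z_k\|^2-n\big|\le\sqrt n\Lambda$.
\begin{enumerate}
\item We have $\Pr_k(\Omega_k^c)\le S^{-20}$, and on $\Omega_k$,
\[\|\hat g_k\|\le\sqrt\Lambda,\qquad\|\hat H_k\|\le2\Lambda,\qquad|\tr\hat H_k|\le\sqrt n\Lambda.\]
Moreover, $\E_k\big\{(\|\hat g_k\|+\|\hat H_k\|+|\tr\hat H_k|)\one_{\Omega_k^c}\big\}\le CnS^{-10}$.
\item The actions, updates and tests of a block take $O(n^2\log2n)$ operations and $O(n^2)$ memory.
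\end{enumerate}
\end{lem}

Clipping destroys convexity. The following lemma shows that the resulting errors are proportional to $\pi_k$.

\begin{lem}\label{lem:smooth}
Let Assumption~\ref{as:lip} hold, and let $A_k$ be invertible.
\begin{enumerate}
\item $H_k\succeq-\Lambda\pi_kI$, and $(e,H_ke)\le\frac{\sigma l}{M}\|A_ke\|\,\|e\|$ for all $e\in\R^n$.
\item If $\|A_k\|\le2D$, then for all $\bx\in\R^n$ and all $a\in\R^n$ with $\|a\|\le\Lambda^{-1/2}$,
\[
\frac{\rho_k(\bx)}n\le2M\tr H_k-\frac M\sigma\big(g_k+H_ka,\,A_k^{-1}(\bx-\bmu_k)\big)+Cl(D+\|\bx\|)\pi_k.
\]
\item If $\|A_k\|\le2D$ and Assumption~\ref{as:hold} holds, then $M\tr H_k\le L(2\sigma\sqrt nD)^{1+\nu}+ClD\pi_k$.
\end{enumerate}
\end{lem}

To interpret \eqref{eq:alg}, we add one coordinate. For $w=(v;s)\in\R^n\times\R$ let $z_k(w)=A_k^{-1}(v-s\bmu_k)$, and write $\bar v=(v;1)$. Starting from $\hat F_1=F_1=0$ and $\hat Q_1(w)=Q_1(w)=V_1(w)=s^2+\|v\|^2/D^2$, define linear and quadratic forms in $w$ by
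\begin{align*}
\hat F_{k+1}&=\hat F_k+\alpha(\hat g_k,z_k), & \hat Q_{k+1}&=\hat Q_k+\big(z_k,(B_k^{-2}-I)z_k\big),\\
F_{k+1}&=F_k+\alpha(g_k,z_k), & Q_{k+1}&=Q_k+\beta(z_k,H_kz_k),\\
&& V_{k+1}&=V_k+\beta\big(z_k,(H_k+\Lambda\pi_kI)z_k\big).
\end{align*}
These forms appear only in the analysis. They are defined as long as the matrices $B_k$ are invertible, which is so on $\Omega_k$ because $\|B_k-I\|\le\Lambda^{-2}$ there. By Part 1 of Lemma~\ref{lem:smooth}, we have $V_1\le V_2\le\cdots$.

\begin{lem}\label{lem:id}
If $B_1,\ldots,B_{k-1}$ are invertible, then for all $w=(v;s)$,
\begin{align}
\hat Q_k(w)&=q_ks^2+2s\,(p_k,z_k(w))+\|z_k(w)\|^2,\label{eq:id1}\\
2\hat F_k(\bar v)+\hat Q_k(\bar v)&=1+\|z_k(\bar v)\|^2-\sum_{j<k}\|d_j\|^2.\label{eq:id2}
\end{align}
\end{lem}

In particular, $\bmu_k$ minimizes the quadratic model $v\mapsto2\hat F_k(\bar v)+\hat Q_k(\bar v)$, and $q_k=\hat Q_k(\bar\bmu_k)$.

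\subsection{Derivation of regret bounds}

\begin{theorem}\label{th:main}
The full algorithm uses $O(n)$ operations in every round and $O(n^2)$ memory. Under Assumption~\ref{as:lip}, for all $T\ge1$ and $\bx\in\R^n$, with $X=1+\|\bx\|$,
\begin{equation}\label{eq:main1}
\E R_{\bx}(T)\le C\,lX\,n^{3/2}\sqrt T\,\log^8(2T)+C\,l(l+X)^3\log(2n).
\end{equation}
For every pair $(L,\nu)$ for which Assumption~\ref{as:hold} holds, it also satisfies
\begin{equation}\label{eq:main2}
\E R_{\bx}(T)\le C\,lX^{4/3}L^{\frac1{2+\nu}}\,n^{\frac{1+\nu}{2+\nu}}\,T^{\frac{3+\nu}{4+2\nu}}\log^6(2T)+C\,l(l+X)^3\log(2n).
\end{equation}
In particular, for fixed $l,L,X$ the expected regret is $\tilde O(\min\{n^{3/2}T^{1/2},n^{1/2}T^{3/4}\})$ for Lipschitz costs, and $\tilde O(\min\{n^{3/2}T^{1/2},n^{2/3}T^{2/3}\})$ if the gradients are Lipschitz as well.
\end{theorem}

Fix $\bx$. Call a stage \emph{long} if $S\ge\max\{S_0,l^2,(36X)^2\}$. Here $S_0$ is an absolute constant, large enough that the terms $C\Lambda^{-1/2}$ below are as small as required. The constants $C$ in the next two lemmas do not depend on $S_0$. We first show that the iterates stay bounded and that the estimated forms are accurate.

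\begin{lem}\label{lem:bdd}
Consider an epoch of a long stage, and let $K$ be its random number of blocks. Conditionally on the history before the epoch, the following statements hold with probability at least $1-S^{-10}$. The events $\Omega_1,\ldots,\Omega_K$ occur, $\sum_{k\le K}\pi_k\le2\Lambda$, and
\begin{equation}\label{eq:z}
\|z_k(w)\|^2\le9V_k(w)\qquad\text{for all $w$ and all } k\le K.
\end{equation}
Moreover, for all $k\le K+1$,
\begin{gather}
|\hat Q_k-V_k|+|Q_k-V_k|\le\frac C\Lambda V_k,\qquad|\hat F_k-F_k|\le\frac C\Lambda\sqrt{V_k}\qquad\text{on }\R^{n+1},\label{eq:forms}\\
\Big|\tau_k-\alpha\sigma\sum_{j<k}\tr H_j\Big|\le C\Lambda^{-3/2},\label{eq:tau}\\
\|A_k\|\le2D,\qquad\|\bmu_k\|\le2D,\qquad V_k(\bar\bmu_k)\le3.\label{eq:iter}
\end{gather}
\end{lem}

\begin{proof}
Call block $k$ \emph{regular} if it is played in this epoch, $\Omega_j$ occurs for all $j<k$, and $\frac12V_j\le\hat Q_j\le2V_j$ for all $j\le k$. Regularity is determined before $Z_k$ is drawn, and block 1 is regular. In a regular block, $\hat Q_k^{1/2}$ is a norm, and $q_k<2$ because the epoch has not ended. Hence \eqref{eq:id1} and $V_k(w)\ge s^2$ give
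\[
\|z_k(w)\|=\hat Q_k(w-s\bar\bmu_k)^{1/2}\le\sqrt{2V_k(w)}+\sqrt2|s|\le3\sqrt{V_k(w)}.
\]
So \eqref{eq:z} holds in regular blocks.

In a regular block put
\[
g_k'=\hat g_k\one_{\Omega_k}-\E_k\{\hat g_k\one_{\Omega_k}\},\qquad
H_k'=\hat H_k\one_{\Omega_k}-\E_k\{\hat H_k\one_{\Omega_k}\}.
\]
We apply Theorem~\ref{th:azuma} of Appendix~\ref{app:support} to the three sequences below. From the first index that is not regular, the increments are set to zero and the normalizing form is frozen. The values of $b$ follow from Lemma~\ref{lem:circ}, \eqref{eq:z} and $\sigma\le\sigma_{\max}$.
\[
\begin{array}{l|l|l|l}
\text{increment}&\text{normalizing form}&b&b\sqrt{N\Lambda}\\\hline
\beta(z_k(w),H_k'z_k(w))&V_k(w)&36\beta\Lambda&36\Lambda^{-3/2}\\
2u\alpha(g_k',z_k(w))&V_k(w)+u^2&6\alpha\sqrt\Lambda&6\Lambda^{-1}\\
u^2\alpha\sigma\tr H_k'&u^2&2\alpha&2\Lambda^{-3/2}
\end{array}
\]
Here $u$ is an extra scalar variable. In the second conclusion we take $u=\sqrt{V_k(w)}$. Outside an event of probability $6(n+2)NS^{-50}$, we obtain for all regular $k$
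\begin{equation}\label{eq:mart}
\Big|\beta\sum_{j\le k}(z_j,H_j'z_j)\Big|\le\frac{36V_k}{\Lambda^{3/2}},\quad
\Big|\alpha\sum_{j\le k}(g_j',z_j)\Big|\le\frac{6\sqrt{V_k}}\Lambda,\quad
\Big|\alpha\sigma\sum_{j\le k}\tr H_j'\Big|\le\frac2{\Lambda^{3/2}}.
\end{equation}

Next, say that a block is clipped if one of its observed costs has absolute value at least $M$. Since $e^x(1-x)\le1$, the process
\[
\exp\Big(\sum_{j\le k}(\pi_j-S^{-10})\Big)\one\{\text{none of the blocks }1,\ldots,k\text{ is clipped}\},
\]
stopped at $K$, is a nonnegative supermartingale. It stays below $e^\Lambda$ with probability at least $1-e^{-\Lambda}$. By test (a), no block before $K$ is clipped. On this event, therefore, $\sum_{k\le K}\pi_k\le\Lambda+1+NS^{-10}\le2\Lambda$. Also, all of $\Omega_1,\ldots,\Omega_K$ occur with probability at least $1-NS^{-20}$. The three failure probabilities sum to at most $S^{-10}$. From now on we assume that none of these failures occurs.

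Let block $k$ be regular. For $j\le k$, Lemma~\ref{lem:circ} gives
\[
\|B_j^{-2}-I-\beta\hat H_j\|\le C\beta^2\Lambda^2=\frac C{N\Lambda^4}.
\]
It also shows that $\hat g_j-g_j$, $\hat H_j-H_j$ and $\tr(\hat H_j-H_j)$ differ from $g_j'$, $H_j'$ and $\tr H_j'$ by at most $CnS^{-10}$. Summing over at most $N$ blocks, and using \eqref{eq:z}, \eqref{eq:mart} and the monotonicity of $V_j$, we get
\[
|\hat Q_{k+1}-Q_{k+1}|\le C\Lambda^{-3/2}V_{k+1},\qquad|\hat F_{k+1}-F_{k+1}|\le C\Lambda^{-1}\sqrt{V_{k+1}},
\]
together with \eqref{eq:tau} at index $k+1$. Furthermore,
\[
0\le V_{k+1}-Q_{k+1}=\beta\Lambda\sum_{j\le k}\pi_j\|z_j\|^2\le18\beta\Lambda^2V_{k+1}\le\frac{18}\Lambda V_{k+1}.
\]
This proves \eqref{eq:forms} at index $k+1$, so block $k+1$ is regular if it is played. By induction, \eqref{eq:z}--\eqref{eq:tau} hold as stated.

It remains to prove \eqref{eq:iter}. We have $\|A_k^{-1}v\|^2=\hat Q_k(v;0)\ge\|v\|^2/(2D^2)$, which bounds $\|A_k\|$. Positivity of \eqref{eq:id1} gives $\|p_K\|^2\le q_K<2$, and $\|d_K\|\le2\alpha\sqrt\Lambda$. Hence $q_k\le2+C/\Lambda$ for all $k\le K+1$. Now \eqref{eq:forms} yields $1+\|\bmu_k\|^2/D^2\le V_k(\bar\bmu_k)\le3$.
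\end{proof}

We measure the regret of an epoch in units of
\begin{equation}\label{eq:W}
W=\frac{nM}{\alpha\sigma}=\Lambda^2G\sqrt{nS}\,D\min\{n\Lambda^3,\,D^{1/3}/r\}.
\end{equation}

\begin{lem}\label{lem:epoch}
On the event of Lemma~\ref{lem:bdd}, the following statements hold.
\begin{enumerate}
\item $\displaystyle\sum_{k\le K}\rho_k(\bx)\le W\Big(\frac1{12}+\frac{3\|\bx\|}D-\frac12\one\{\text{test (c) ends the epoch}\}\Big)$.
\item Test (a) can end the epoch only if $G\le4l$.
\item Test (b) can end the epoch only if $\sigma>\sigma_{\min}$. Under Assumption~\ref{as:hold}, it also requires $(r\sqrt n)^{2+\nu}>n/(L\sqrt S)$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the index $K+1$, and write $Q[\cdot,\cdot]$ for the symmetric bilinear form of $Q$. Since $\alpha\sigma\le\Lambda^{-3}S^{-1/2}$, $l\le\sqrt S$ and $G\ge1$,
\begin{equation}\label{eq:clip}
\frac{\alpha\sigma l}G\sum_{k\le K}\pi_k\le\frac2{\Lambda^2}.
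\end{equation}

\emph{Part 1.} By \eqref{eq:forms}, $Q$ is positive definite. Let $v$ minimize $2F(\bar v)+Q(\bar v)$ over $\R^n$. The optimality conditions for $v$ and, by \eqref{eq:id2}, for $\bmu$ read
\begin{equation}\label{eq:opt}
F(w)+Q[\bar v,w]=0=\hat F(w)+\hat Q[\bar\bmu,w]\qquad\text{for all }w\in\R^n\times\{0\}.
\end{equation}
Take $w=\bar v-\bar\bmu$. By \eqref{eq:forms} and \eqref{eq:iter},
\[
Q(w)=(\hat F-F)(w)+(\hat Q-Q)[\bar\bmu,w]\le\frac C\Lambda\sqrt{V(w)}.
\]
Hence $V(\bar v-\bar\bmu)^{1/2}\le C/\Lambda$. Using \eqref{eq:z} for the last bound, we deduce
\[
V(\bar v)\le4,\qquad\|v\|\le2D,\qquad\hat Q(\bar v)\ge q-C/\Lambda,\qquad\|z_k(\bar v)\|\le6\quad(k\le K).
\]
Since $\sum_k\|d_k\|^2\le4N\alpha^2\Lambda=4\Lambda^{-3}$, relations \eqref{eq:forms} and \eqref{eq:id2} give
\begin{equation}\label{eq:value}
F(\bar v)+Q(\bar v)\ge\tfrac12\big(2\hat F(\bar v)+\hat Q(\bar v)\big)+\tfrac12\hat Q(\bar v)-\frac C\Lambda\ge\frac{1+q}2-\frac C\Lambda.
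\end{equation}

Part 2 of Lemma~\ref{lem:smooth} holds for all admissible $a$ at once. We may therefore use it with $a=z_k(\bar v)/\Lambda$, although $v$ depends on later blocks. Multiply it by $n/W=\alpha\sigma/M$, sum over $k$, and use \eqref{eq:clip}. This gives
\[
\frac1W\sum_{k\le K}\rho_k(\bx)\le2\alpha\sigma\sum_{k\le K}\tr H_k-F(\bar\bx)-Q[\bar v,\bar\bx]+1+\frac{(v,\bx)}{D^2}+\frac C{\Lambda^2}\Big(1+\frac{\|\bx\|}D\Big).
\]
We have $\tau\le\tau_K+\alpha\le2/\Lambda$, so the trace term is at most $C/\Lambda$ by \eqref{eq:tau}. By \eqref{eq:opt} with $w=\bar\bx-\bar v$, we have $F(\bar\bx)+Q[\bar v,\bar\bx]=F(\bar v)+Q(\bar v)$. Thus \eqref{eq:value} yields
\[
\frac1W\sum_{k\le K}\rho_k(\bx)\le\frac C\Lambda+\frac{3\|\bx\|}D-\frac{q-1}2.
\]
Finally, $q=\hat Q(\bar\bmu)\ge1-C/\Lambda$ in all cases, and $q\ge2$ under test (c).

\emph{Part 2.} The conditions on $\bmu$ and $A$ in test (a) are excluded by \eqref{eq:iter}. On $\Omega_k$ we have $\|\xb_{k,i}\|\le2D+2\sigma D\sqrt{n\Lambda}\le3D$. Hence $|c_{k,i}(\xb_{k,i})|\le4lD$, which is less than $M$ if $G>4l$.

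\emph{Part 3.} Fix $e\in\R^n$ with $\|e\|=D$, and let $\theta=\max_{k\le K+1}\|A_k^{-1}e\|$. By \eqref{eq:forms} and Part 1 of Lemma~\ref{lem:smooth},
\[
\theta^2\le2\max_{k\le K+1}Q_k(e;0)\le2+2N\beta\frac{\sigma l}G\theta\le2+2S\theta.
\]
So $\theta\le S^3$, and therefore $\|DA^{-1}\|\le S^3$. Each $B_k$ is positive definite, so $\tr(I-B_k)\le-\ln\det B_k$. Consequently,
\[
\tau=2\sigma\Lambda\sum_{k\le K}\tr(I-B_k)\le2\sigma\Lambda\ln\det(DA^{-1})\le6\sigma\Lambda n\ln S<\sigma n\Lambda^2.
\]
If $\sigma=\sigma_{\min}$, the right side equals $1/\Lambda$, and test (b) does not hold.

Now let $\sigma=rD^{-1/3}$, and let Assumption~\ref{as:hold} hold. Since $\nu\le1$, we have $\sigma^{2+\nu}D^\nu\le r^{2+\nu}$. Part 3 of Lemma~\ref{lem:smooth}, \eqref{eq:tau} and \eqref{eq:clip} give
\[
\tau\le\frac{\alpha\sigma NL(2\sigma\sqrt nD)^{1+\nu}}{GD}+\frac C{\Lambda^{3/2}}
\le\frac4{\Lambda^2}\cdot\frac{L\sqrt S}n(r\sqrt n)^{2+\nu}+\frac C{\Lambda^{3/2}}.
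\]
This is below $1/\Lambda$ whenever $(r\sqrt n)^{2+\nu}\le n/(L\sqrt S)$.
\end{proof}

We can now add up the epochs.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We bound the regret of the basic procedure stage by stage, and then pass to the full algorithm. The expected regret of a stage is the expectation of the sum of $\rho_k(\bx)$ over its blocks.

By test (a), every block that is played has $\|\bmu_k\|\le2D$ and $\|A_k\|_F\le2\sqrt nD$. Hence $\E_k\|\xb_{k,i}\|\le3D\le3\sqrt S$, and on every history
\begin{equation}\label{eq:crude}
|\rho_k(\bx)|\le nl(3\sqrt S+X).
\end{equation}
A stage that is not long has $S\le C(l+X)^2$. Stage lengths double, so these stages contribute at most $Cl(l+X)^3$ in total.

Consider a long stage. It has at most $N$ epochs, so with probability at least $1-S^{-9}$ the event of Lemma~\ref{lem:bdd} holds in all of them. By \eqref{eq:crude}, the complementary event contributes at most $l$. On the good event, Lemma~\ref{lem:epoch} shows that throughout the stage $G\le8l$ and $r\ge\sigma_{\min}/2$. Under Assumption~\ref{as:hold} it also gives
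\begin{equation}\label{eq:r}
1/r\le\sqrt n\,\max\big\{\Lambda,\;2(L\sqrt S/n)^{1/(2+\nu)}\big\}.
\end{equation}
In particular, tests (a) and (b) end at most $C\Lambda$ epochs. Cut the stage after each of these epochs, and call the resulting pieces \emph{runs}.

Within a run, $G$ and $r$ are constant, so \eqref{eq:W} defines a function $W(D)$ for $D\ge1$. The ratio $W(D)/D$ is nondecreasing, and $W(\theta D)\le\theta^{4/3}W(D)$ for $\theta\ge1$. Let the epochs of the run have radii $D_1=1,D_2,\ldots,D_J$, and put $W_j=W(D_j)$. Every epoch except possibly the last ends by test (c), and $W_{j+1}\le3W_j$. By Part 1 of Lemma~\ref{lem:epoch}, the run contributes at most
\[
\sum_{j=1}^JW_j\Big(\frac1{12}+\frac{3\|\bx\|}{D_j}\Big)-\frac12\sum_{j=1}^{J-1}W_j
\le\frac{W_1}6+\sum_{j=1}^JW_j\Big(\frac{3\|\bx\|}{D_j}-\frac1{12}\Big).
\]
A term of the last sum is positive only if $D_j<36\|\bx\|<\sqrt S$. Such radii are distinct powers of two, so there are at most $\Lambda$ positive terms. Each is at most $W(36X)$. Thus a run contributes at most $C\Lambda W(X)$.

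There are at most $C\Lambda$ runs. By \eqref{eq:W} and \eqref{eq:r}, the expected regret of a long stage is at most
\begin{equation}\label{eq:stage}
C\Lambda^7lXn^{3/2}\sqrt S\qquad\text{and at most}\qquad
C\Lambda^5lX^{4/3}n\sqrt S\Big(1+(L\sqrt S/n)^{\frac1{2+\nu}}\Big),
\end{equation}
the second bound under Assumption~\ref{as:hold}.

We turn to the full algorithm. Its first $n^2$ rounds contribute at most $lX\min\{T,n^2\}$, which is within both \eqref{eq:main1} and \eqref{eq:main2}. So let $T>n^2$. Replacing $c_t$ by zero for $t>T$ preserves the assumptions and does not change $R_{\bx}(T)$. We may therefore let both copies finish their current stages, all of which have $S\le T+2n\le3T$.

The schedule is deterministic. Hence each copy faces a fixed sequence of averages of $m$ costs, and these averages satisfy the same assumptions. The regret after round $n^2$ is $m$ times the sum of the regrets of the two copies. Summing \eqref{eq:stage} over the geometrically growing stages, and using $m\le C\log(2n)\le C\log(2T)$ and $L\sqrt T/n\ge1$, gives \eqref{eq:main1} and \eqref{eq:main2}.

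Finally, by Lemma~\ref{lem:circ} a block requires $O(n^2m)$ operations. They are spread over $nm$ rounds, which gives $O(n)$ operations in each round.
\end{proof}

\begin{rem}
The exponent of $T$ in \eqref{eq:main1} is optimal. Take the first coordinate, multiplied by independent random signs, as the costs. Then every learner has expected regret of order at least $\sqrt T$ against the better of the points $\pm(1,0,\ldots,0)$.
\end{rem}

Let us note where the hypotheses enter. Lipschitz continuity bounds the clipping errors, the growth of $A_k^{-1}$ and, with the bound on $c_t(0)$, the number of times $G$ doubles. Assumption~\ref{as:hold} only limits how often $r$ is halved. No condition on the minimizers is needed, because the radius grows only after a gain that covers the next epoch. That the costs are fixed in advance is essential to our proof: an adaptive adversary could infer the rest of a block from its first action.

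\section{Constrained Action Spaces}\label{sec:constr}

Suppose now that the costs are defined, and actions are allowed, only on a compact convex set $\mathcal K$. Assume that $\mathcal K$ contains the unit ball and lies in the ball of radius $R$, both centered at the origin. Let $\kappa(\bx)=\min\{s\ge1:\bx/s\in\mathcal K\}$, a convex $1$-Lipschitz function. Following \cite{FHLM}, extend the costs to $\R^n$ by
\[
e_t(\bx)=\kappa(\bx)\,c_t\big(\bx/\kappa(\bx)\big)+3R\,(\kappa(\bx)-1).
\]
When the full algorithm proposes $\xb_t$, we play $\xb_t/\kappa(\xb_t)$ and return $e_t(\xb_t)/(7R)$ as feedback.

\begin{theorem}\label{th:constr}
Let the costs be convex and $1$-Lipschitz on $\mathcal K$, with $|c_t(0)|\le1$. The procedure above uses one evaluation of $\kappa$ and $O(n)$ further operations per round. Its expected regret against every $\bx\in\mathcal K$ is $\tilde O(R^2n^{3/2}\sqrt T+R^4)$. On the unit ball, it has expected regret $\tilde O(n^{3/2}\sqrt T)$ with $O(n)$ operations per round in total.
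\end{theorem}

\begin{proof}
The perspective $\phi(\bx,s)=s\,c_t(\bx/s)$ is convex on the convex set $\{(\bx,s):s\ge\kappa(\bx)\}$. For two points of this set,
\[
|\phi(\bx',s')-\phi(\bx,s)|\le|s'-s|\,|c_t(\bx/s)|+\|\bx'-s'\bx/s\|\le\|\bx'-\bx\|+3R|s'-s|.
\]
Hence $\phi(\bx,s)+3R(s-1)$ is nondecreasing in $s$, and $e_t(\bx)$ is its minimum over $s\ge\kappa(\bx)$. It follows that $e_t$ is convex, and the same estimate shows that it is $7R$-Lipschitz. Moreover, $e_t=c_t$ on $\mathcal K$, and $e_t(\bx)\ge c_t(\bx/\kappa(\bx))$ everywhere because $c_t\ge-2R$. The regret is therefore at most $7R$ times the regret for the costs $e_t/(7R)$. Apply Theorem~\ref{th:main} with $l=1$ and $X\le2R$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We gave a parameter-free algorithm for unconstrained bandit convex optimization with expected regret $\tilde O(n^{3/2}\sqrt T)$ and $O(n)$ operations per round. It retains the rates of one-point gradient methods at short horizons and extends to compact action sets. Compared with the gradient method of \cite{TK}, it pays logarithmic factors in the regret and stores $O(n^2)$ numbers instead of $O(n)$. We do not know whether the same regret and running time can be achieved against an adaptive adversary.

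\appendix
\section{Supporting Theorems}\label{app:support}

We need a matrix Azuma inequality in which the normalization grows predictably. The proof follows the trace exponential method of \cite{AW}; see also \cite{Tropp}. We identify quadratic forms with symmetric matrices.

\begin{theorem}\label{th:azuma}
Let $\{\mathcal F_k\}$ be a filtration, and let $0\prec V_1\preceq V_2\preceq\cdots$ be $d\times d$ matrices with $V_k$ measurable with respect to $\mathcal F_k$. Let $\Xi_k$ be symmetric and $\mathcal F_{k+1}$-measurable, with $\E\{\Xi_k|\mathcal F_k\}=0$ and $-bV_k\preceq\Xi_k\preceq bV_k$. Then, for any $\Lambda>0$, with probability at least $1-2dNe^{-\Lambda/2}$,
\[
-b\sqrt{N\Lambda}\,V_k\preceq\sum_{j\le k}\Xi_j\preceq b\sqrt{N\Lambda}\,V_k\qquad\text{for all }k\le N.
\]
\end{theorem}

\begin{proof}
Put $U_k=V_k^{-1/2}(\sum_{j\le k}\Xi_j)V_k^{-1/2}$, with $U_0=0$ and $V_0=V_1$. Then $U_k=P_kU_{k-1}P_k^\top+Y_k$, where $P_k=V_k^{-1/2}V_{k-1}^{1/2}$ and $Y_k=V_k^{-1/2}\Xi_kV_k^{-1/2}$. The matrix $P_k$ is $\mathcal F_k$-measurable with $\|P_k\|\le1$, and $Y_k$ is conditionally centered with $\|Y_k\|\le b$.

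Bounding the exponential on $[-b,b]$ by its chord gives $\E\{e^{\pm\theta Y_k}|\mathcal F_k\}\preceq e^{\theta^2b^2/2}I$. The Golden--Thompson inequality, $\tr e^{U+Y}\le\tr(e^Ue^Y)$ for symmetric $U,Y$, then yields
\[
\E\{\tr\cosh(\theta U_k)|\mathcal F_k\}\le e^{\theta^2b^2/2}\tr\cosh(\theta P_kU_{k-1}P_k^\top)\le e^{\theta^2b^2/2}\tr\cosh(\theta U_{k-1}).
\]
The last step holds because multiplication by a contraction increases no singular value. Hence $\Pr\{\|U_k\|\ge x\}\le2d\exp(N\theta^2b^2/2-\theta x)$ for $\theta>0$. Take $x=b\sqrt{N\Lambda}$ and $\theta=x/(Nb^2)$, and sum over $k$.
\end{proof}

\section{Proofs of Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:circ}]
We omit the index $k$.

\emph{Part 1.} The singular values of $\Gamma$ are the moduli of the discrete Fourier coefficients of $Z$. Each squared modulus, divided by $n$, has law $\chi_1^2$ or $\chi_2^2/2$. Thus $\Pr\{\|\Gamma\|^2>n\Lambda\}\le2ne^{-\Lambda/2}$. By \cite[Lemma 1]{LM}, $\Pr\{|\|Z\|^2-n|\ge2\sqrt{nx}+2x\}\le2e^{-x}$ for $x>0$. Taking $x=\Lambda/4$, we obtain $\Pr(\Omega^c)\le2nS^{-50}+2S^{-25}\le S^{-20}$.

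Let $y_0\in[-1,1]$ be the average of the entries of $y=(y_1,\ldots,y_n)$. Then
\begin{equation}\label{eq:struct}
\hat g=\frac1n\Gamma y,\qquad\hat H=\frac1n\Gamma\operatorname{diag}(y)\Gamma^\top-y_0I,\qquad\tr\hat H=y_0(\|Z\|^2-n).
\end{equation}
The bounds on $\Omega$ follow, however $y\in[-1,1]^n$ depends on $Z$. All columns of $\Gamma$ have norm $\|Z\|$, so each of the three quantities is always at most $\|Z\|^2+n$. The Cauchy--Schwarz inequality gives the bound on $\Omega^c$.

\emph{Part 2.} Multiplying a vector by $\Gamma$ or $\Gamma^\top$ is a cyclic convolution, which takes $O(n\log2n)$ operations by the fast Fourier transform. Working row by row, we compute $A\Gamma$, and hence all $n$ actions, in $O(n^2\log2n)$ operations. By \eqref{eq:struct},
\[
AB=\Big(1+\frac{\beta y_0}2\Big)A-\frac\beta{2n}(A\Gamma)\operatorname{diag}(y)\Gamma^\top,
\]
which has the same cost. Multiplying a vector by $B$ takes $O(n\log2n)$ operations. Everything else, including the tests and the start of a new epoch, takes $O(n^2)$.
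\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Given the past, each $c_{k,i}$ is fixed and each $Z_{k,i}$ is standard Gaussian. The quantities $g_k$, $H_k$ and $\rho_k/n$ are averages over $i$, and the claims are linear in them. It therefore suffices to treat one cost $c$.

Omit the indices, and put
\[
\xi=\bmu+\sigma AZ,\qquad f(Z)=c(\xi)/M,\qquad h=\psi\circ f,\qquad\chi=\one\{|f(Z)|<1\}.
\]
Then $\E(1-\chi)\le\pi-S^{-10}$. The function $h$ is Lipschitz, and $\nabla h=\chi\,\sigma A^\top\nabla c(\xi)/M$ almost everywhere. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
g=\E\{hZ\}=\E\nabla h,\qquad H=\E\{h(ZZ^\top-I)\}=\E\{\nabla h\,Z^\top\}.
\end{equation}

\emph{Part 1.} The upper bound follows from \eqref{eq:stein}, since $|(\nabla h,e)|\le\sigma l\|Ae\|/M$ and $\E|(Z,e)|\le\|e\|$.

For the lower bound, let $\|e\|=1$ and condition on the component of $Z$ orthogonal to $e$. Then $f,h,\chi$ are functions of the standard Gaussian variable $s=(e,Z)$, and $h'=\chi f'$ almost everywhere. Let $\tilde s$ be an independent copy of $s$. Since $f'$ is nondecreasing,
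\[
0\le\tfrac12\E\big\{\chi(s)\chi(\tilde s)(f'(s)-f'(\tilde s))(s-\tilde s)\big\}=\E\{h's\}\,\E\chi-\E h'\;\E\{\chi s\}.
\]
We have $|\E\{h's\}|=|\E\{h(s^2-1)\}|\le2$, $|\E h'|=|\E\{hs\}|\le1$ and $\E\{\chi s\}=-\E\{(1-\chi)s\}$. It follows that $\E\{h's\}\ge-\E\{(1-\chi)(2+|s|)\}$. Remove the conditioning and split at $|s|=\sqrt\Lambda$ to get
\[
(e,He)\ge-(2+\sqrt\Lambda)\,\E(1-\chi)-e^{-\Lambda/2}\ge-\Lambda\pi.
\]

\emph{Part 2.} Put $\omega=(a,Z)$ and $\ell=l(D+\|\bx\|)$. Test (a) ensures $\|\bmu\|\le2D$, and we have $\|\xi-\bmu\|\le2D\|Z\|/(\sqrt n\Lambda)$. The event $\mathcal E=\{|\omega|\le1,\ \|Z\|^2\le n\Lambda\}$ fails with probability at most $2S^{-20}$. Define
\begin{align*}
\Delta(u)&=c(u)-c(\xi)-(\nabla c(\xi),u-\xi)\in[0,\,2l\|u-\xi\|],\\
U&=(1+\omega)\Delta(\bx)+(1-\omega)\Delta(\bmu),\\
Y&=2(\nabla c(\xi),\xi-\bmu)-(1+\omega)(\nabla c(\xi),\bx-\bmu).
\end{align*}
Both $U$ and $Y$ have second moment at most $C\ell^2$. On $\mathcal E$ we have $U\ge0$ and $|Y|\le C\ell$. Applying the Cauchy--Schwarz inequality on $\mathcal E^c$, we get
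\[
\E U\ge-C\ell S^{-10},\qquad|\E\{(1-\chi)Y\}|\le C\ell\pi.
\]
Expanding $U$ gives $U=(1+\omega)c(\bx)+(1-\omega)c(\bmu)-2c(\xi)+Y$. Since $\E\omega=0$, and $c(\bmu)\le\E c(\xi)$ by Jensen's inequality,
\[
\E c(\xi)-c(\bx)\le\E Y-\E U\le\E\{\chi Y\}+C\ell\pi.
\]
By \eqref{eq:stein}, $\E\{\chi Y\}=2M\tr H-\frac M\sigma(g+Ha,A^{-1}(\bx-\bmu))$, which proves the claim.

\emph{Part 3.} By \eqref{eq:stein}, $M\tr H=\E\{\chi(\nabla c(\xi),\xi-\bmu)\}$. As in Part 2, removing $\chi$ changes this by at most $ClD\pi$. If $u$ is a subgradient of $c$ at $\bmu$, then
\[
\E(\nabla c(\xi),\xi-\bmu)=\E(\nabla c(\xi)-u,\xi-\bmu)\le L\,\E\|\xi-\bmu\|^{1+\nu}\le L(\sigma\|A\|_F)^{1+\nu}.
\]
It remains to use $\|A\|_F\le2\sqrt nD$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Both identities hold for $k=1$. By \eqref{eq:alg}, $z_{k+1}=B_k^{-1}z_k+sd_k$. If \eqref{eq:id1} holds at $k$, then by the symmetry of $B_k$,
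\[
\hat Q_{k+1}=q_ks^2+2s(p_k,z_k)+\|B_k^{-1}z_k\|^2=q_ks^2+2s(B_kp_k,z_{k+1}-sd_k)+\|z_{k+1}-sd_k\|^2.
\]
Expanding the right side gives \eqref{eq:id1} at $k+1$. For $s=1$, the left side of \eqref{eq:id2} increases from $k$ to $k+1$ by
\[
2\alpha(\hat g_k,z_k)+\|B_k^{-1}z_k\|^2-\|z_k\|^2=\|z_{k+1}\|^2-\|d_k\|^2-\|z_k\|^2,
\]
and so does the right side.
\end{proof}

\end{document}
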